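\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rate-Optimal Semi-Supervised SVM via Multilevel Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a kernel semi-supervised support vector machine (S$^3$VM) is a
non-convex problem in a function space. Geng et al.\ (2019) showed that triply
stochastic gradients reduce the squared gradient norm to $O(T^{-1/4})$ with $T$
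samples and $O(T^2)$ evaluations of random features. Uniform convergence gives
the better rate $O(1/T)$, but solving the sampled problem directly still takes
quadratically many evaluations. We propose a multilevel algorithm, MLS$^3$VM,
that attains the rate $O(1/T)$ with $T$ samples, only $\tO(T)$ feature
evaluations, and $\tO(T^{3/2})$ arithmetic operations. It applies to all losses
with bounded Lipschitz derivatives and all bounded random features, with no
condition on the dimension, the spectrum or the initialization. The algorithm
reduces the problem exactly to one of polylogarithmic dimension, and a single
stored set of feature values supplies all the reduced gradients. Lower bounds
show that, as functions of the accuracy, the number of samples is optimal up to
a constant and the number of feature evaluations is optimal up to logarithmic
factors.
\end{abstract}

\section{Introduction}

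\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
\textbf{Method}&\textbf{Reference}&\textbf{Samples}&
\textbf{Feature evaluations}&\textbf{Arithmetic}\\
\midrule
TSGS$^3$VM&\cite{geng}&$O(\epsilon^{-4})$&$O(\epsilon^{-8})$&$O(\epsilon^{-8})$\\
Sampled problem&\cite{foster,spider}$^\dagger$&$O(\epsilon^{-1})$&
$O(\epsilon^{-2})$&$O(\epsilon^{-5/2})$\\
\midrule
MLS$^3$VM&Theorems \ref{thm:rate}, \ref{thm:cost}&$O(\epsilon^{-1})$&
$\tO(\epsilon^{-1})$&$\tO(\epsilon^{-3/2})$\\
Lower bound&Theorem \ref{thm:lower}&$\Omega(\epsilon^{-1})$&
$\Omega(\epsilon^{-1})$&\\
\bottomrule
\end{tabular}
\caption{Cost of reaching $\E\|\nabla R(h)\|_\cH^2\le\epsilon$ with a
random-feature predictor $f$ such that $\E|f(x)-h(x)|^2\le\epsilon$.
$^\dagger$This row is our count for a combination of known tools
(Section~\ref{sec:related}); it is not stated in those papers.}
\label{tab:compare}
\end{table}

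The semi-supervised support vector machine (S$^3$VM) \cite{bennett} uses
unlabeled data by penalizing points that lie near the decision boundary. The
penalty is non-convex, so the usual goal of training is an approximate
stationary point of the objective $R$ in a reproducing kernel Hilbert space
(RKHS) $\cH$. On large datasets the main expense is access to the kernel, since
each kernel value or random feature requires work on a full input vector.

Geng et al.\ \cite{geng} extended doubly stochastic gradients (DSG) \cite{dai}
to this problem. Their algorithm, TSGS$^3$VM, maintains a random-feature
predictor $f_t$ that follows a function $h_t\in\cH$. Their main theorems state
that over $T$ iterations
\begin{equation}\label{eq:old}
\E\|\nabla R(h_t)\|_\cH^2=O(T^{-1/4}),\qquad
\E|f_t(x)-h_t(x)|^2=O(T^{-1/2}),
\end{equation}
where the first bound is averaged over $t$. The run makes $O(T^2)$ feature
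evaluations.

Two difficulties arise if one wants the best statistical rate at nearly linear
cost. \textbf{1) Precision of predictions:} a prediction with squared error
$1/T$ can require about $T$ random features, and it enters the gradient through
a nonlinear function. Making such a prediction at each of $T$ samples is already
quadratic. \textbf{2) Length of the descent:} the non-convex descent may take
about $T$ steps. Fresh randomness at each step multiplies the cost, while reused
randomness is correlated with the iterates.

We address both by splitting the kernel into a part of polylogarithmic rank and
a small remainder. The remainder enters only through a contraction, which a
multilevel estimator solves to squared error $1/T$ at cost $\tO(T)$. The
non-convex search then runs over polylogarithmically many variables. In so few
variables the estimator can be made accurate everywhere at once, and its feature
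values can be reused throughout. Table~\ref{tab:compare} gives the resulting
costs.

\medskip\noindent\textbf{Novelties.}
\begin{enumerate}
\item Both bounds in \eqref{eq:old} become $O(1/T)$, under the hypotheses used
in the proofs of \cite{geng} and for a predictor of the same form.
\item The number of feature evaluations falls from quadratic to $\tO(T)$, and
the arithmetic cost falls to $\tO(T^{3/2})$. We know of no earlier method that
reaches the rate $O(1/T)$ for general smooth non-convex losses with a nearly
linear number of evaluations.
\item Lower bounds show that neither the exponent for samples nor the exponent
for feature evaluations can be improved.
\end{enumerate}

\section{Related Works}\label{sec:related}

\paragraph{Kernel Approximation.}
Random features are due to Rahimi and Recht \cite{rahimi}. For convex losses,
DSG attains squared error $O(1/T)$ with $O(T^2)$ evaluations \cite{dai}. Xie et
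al.\ \cite{xie} treat non-convex component analysis from a good initial point.
For least squares, about $\sqrt T$ features suffice for excess risk $T^{-1/2}$
\cite{rudi,carratino}. Cesa-Bianchi et al.\ \cite{cesa} prove lower bounds for
convex learning from a limited number of exact kernel entries. Their bounds are
weaker for smooth losses, and they suggest that better algorithms may exist in
that case.

\paragraph{Non-Convex Stationarity.}
With a general stochastic gradient oracle, squared gradient norm $\epsilon$
requires $\Omega(\epsilon^{-2})$ calls, or $\Omega(\epsilon^{-3/2})$ under
mean-squared smoothness \cite{arjevani}. Losses of linear predictors are
statistically easier. Foster et al.\ \cite{foster} prove dimension-free uniform
convergence of their gradients, which gives sample complexity
$O(\epsilon^{-1})$. Thus the rate $1/T$ in terms of samples alone is not new,
and our Lemma~\ref{lem:uniform} is a version of their result. A natural
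benchmark fixes $T$ samples and $T$ features, computes the $T^2$ feature values,
and runs SPIDER \cite{spider}. This takes $O(T^{3/2})$ component gradients of
cost $O(T)$ each, which is the second row of Table~\ref{tab:compare}.

\paragraph{Multilevel Methods.}
Our recursion \eqref{eq:S}--\eqref{eq:A} is a multilevel Picard approximation
\cite{ehjk,gjw}, a nonlinear form of multilevel Monte Carlo
\cite{heinrich,giles}. Multilevel estimators have also been used to reduce bias
in optimization \cite{asi}. Eliminating a contractive part while keeping a
variational structure is the idea of the Lyapunov--Schmidt and saddle point
reductions \cite{amann}. Refreshing reference points at geometrically spaced
intervals follows nested variance reduction \cite{zhou}, and our last step is
Maurey's sampling argument \cite{pisier}. Our contribution is the reduction
obtained from the kernel split, together with an estimator that is stored once
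and updated cheaply along a non-convex descent.

\section{Preliminaries}

\subsection{S$^3$VM Objective}
Let $\mathcal L$ be a set of $n^l$ labeled examples, and let $P$ be the
distribution of unlabeled inputs. As in \cite{geng}, the objective is
\begin{equation}\label{eq:R}
R(h)=\frac12\|h\|_\cH^2+\frac{C}{n^l}\sum_{(x,y)\in\mathcal L}l(h(x),y)
+C^*\,\E_{x\sim P}\,u(h(x)).
\end{equation}
We merge the two data sources into one random \emph{instance} $z$, which has an
input $x_z$ and a loss $\ell_z$. With probability $C/(C+C^*)$ it is a uniform
labeled example $(x,y)$, with $\ell_z=(C+C^*)\,l(\cdot,y)$. Otherwise it is a
draw from $P$, with $\ell_z=(C+C^*)\,u$. Writing $k$ for the kernel and
$k_z=k(x_z,\cdot)$, we have
\[
R(h)=\tfrac12\|h\|_\cH^2+\E_z\,\ell_z(h(x_z)),\qquad
\nabla R(h)=h+\E_z\,\ell_z'(h(x_z))\,k_z .
\]

\subsection{Random Features and Cost}
We access the kernel through a representation
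$k(x,x')=\E_\omega\,\phi_\omega(x)\phi_\omega(x')$. A \emph{feature evaluation}
computes one number $\phi_\omega(x)$ for a sampled $\omega$. For Fourier
features on $\R^d$ it costs $O(d)$. Other work is counted in real arithmetic,
where a random draw or an evaluation of $\ell_z'$ is one operation.

\section{Multilevel S$^3$VM}\label{sec:alg}

We describe the method in units in which
\begin{equation}\label{eq:units}
|\phi_\omega|\le1,\qquad \ell_z(0)=0,\qquad |\ell_z'|\le1,\qquad
\ell_z'\text{ is $L$-Lipschitz with }L\ge1 .
\end{equation}
Section~\ref{sec:theory} gives the rescaling. For a sample size $T\ge1$, set
\begin{equation}\label{eq:par1}
q=\max\Big\{16,\Big\lceil\sqrt{\log_2(LT)}\Big\rceil\Big\},\quad Q=q^2,\quad
\sigma=\frac1{4Lq^3},\quad m=\Big\lceil\frac{24Q}{\sigma^2}\Big\rceil .
\end{equation}
Let $B$ be the least integer with $q^B\ge24Q\sqrt{mT}$, and set
\begin{equation}\label{eq:par2}
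\eta=\frac{q^{-B}}L,\quad \tau=8Qq^{-B},\quad N=\lceil LQ^B\rceil,\quad
J=8\big\lceil m(B+1)\ln(2N+1)+3Q\big\rceil .
\end{equation}
The notation $\tO$ hides factors polynomial in $L$ and $\log(2T)$. In particular
$q,m,B,J=\tO(1)$ and $Q^B=\tO(T)$.

\subsection{Multilevel Gradient}

\paragraph{Splitting the Kernel.}
Draw instances $z_1,\dots,z_T$, regarded as distinct even if their values
coincide, and let $\E_T$ denote the average over them. Draw
$\omega_1,\dots,\omega_m$ and put
\[
\psi(z)=m^{-1/2}\big(\phi_{\omega_s}(x_z)\big)_{s\le m},\qquad
k_1(z,z')=k(x_z,x_{z'})-\ip{\psi(z)}{\psi(z')} .
\]
Then $\|\psi(z)\|\le1$. The remainder $k_1$ is symmetric, though possibly
indefinite. For a function $\alpha$ on the sample, let
$K_1\alpha(z)=\E_T[k_1(z,\cdot)\alpha(\cdot)]$. With $m$ fresh features
$\omega_s'$, an unbiased estimate of $k_1$ is
\[
\hat k_1(z,z')=\frac1m\sum_{s=1}^m\phi_{\omega_s'}(x_z)\phi_{\omega_s'}(x_{z'})
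-\ip{\psi(z)}{\psi(z')} .
\]

\paragraph{Reduced Gradient.}
With high probability $k_1$ is uniformly small on the sample. For each
$v\in\R^m$, the equation
\begin{equation}\label{eq:fixed}
\alpha_v(z)=-\ell_z'(p_v(z)),\qquad p_v(z)=\ip v{\psi(z)}+K_1\alpha_v(z)
\end{equation}
then has a unique solution $\alpha_v$. Define
\begin{equation}\label{eq:g}
g(v)=v-\E_T[\alpha_v(z)\psi(z)],\qquad h_v=\E_T[\alpha_v(z)k_z].
\end{equation}
Lemma~\ref{lem:reduce} shows that $g$ is the gradient of a smooth function on
$\R^m$. It also shows that $h_v$ is nearly stationary for the sampled objective
whenever $g(v)$ is small. The reduction is exact: the term $K_1\alpha_v$ removes
the bias caused by using only $m$ features in $\psi$.

\paragraph{Estimation.}
The estimator takes a tuple $\bv=(v^{(0)},\dots,v^{(B)})$ of points in $\R^m$.
We call $\bv$ \emph{admissible} if $\|v^{(j)}-v^{(B)}\|\le q^{-j}/L$ for all
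$j$. Coarse levels may therefore use an old iterate. For a possibly random
weight function $W$ on the sample, define recursively
\begin{align}
S_j[W]&=\sum_{i=0}^{j-1}\frac1{Q^{j-1-i}}\sum_{s=1}^{Q^{j-1-i}}
W(z_{is})\,D_i(z_{is}), &&0\le j\le B+1,\label{eq:S}\\
A_j(z)&=-\ell_z'\Big(\ip{v^{(j)}}{\psi(z)}+S_j[\hat k_1(z,\cdot)]\Big),
&&0\le j\le B,\label{eq:A}
\end{align}
where $S_0=0$, $D_0=A_0$, and $D_i=A_i-A_{i-1}$ for $i\ge1$. Each $z_{is}$ is
drawn uniformly from the sample. Every draw, every use of $W$, and every call to
an $A_i$ has its own independent randomness. We estimate $g(v^{(B)})$ by
$v^{(B)}-S_{B+1}[\psi]$, and $h_{v^{(B)}}$ by $S_{B+1}[z\mapsto k_z]$.

The calls form a \emph{tree}. Its root is $S_{B+1}$, of level $B+1$, and each
call to $A_j$ is a node of level $j$. The instances at the nodes and the weights
on the edges do not depend on $\bv$. Once they are stored, the tree can be
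evaluated at any tuple with no further feature evaluations.

\subsection{Algorithm}
Algorithm~\ref{alg:train} has three stages.
\begin{enumerate}
\item Build $J$ trees (lines 1--2).
\item Run coordinate descent with the median of their estimates (lines 3--9).
Level $j$ receives the current iterate once every $q^{B-j}$ steps.
\item Form a kernel expansion and compress it to $T$ random features
(lines 10--12).
\end{enumerate}
The returned $f$ has the same form as the predictor of \cite{geng}. It is stored
as $T$ coefficients and features, and a prediction takes $T$ feature
evaluations.

\begin{algorithm}[t]
\caption{MLS$^3$VM}\label{alg:train}
\begin{algorithmic}[1]
\STATE Draw $z_1,\dots,z_T$ and $\omega_1,\dots,\omega_m$. Store every $\psi(z_i)$.
\STATE Draw and store $J$ independent trees. Set $v_0=0$.
\FOR{$t=0,1,\dots,N$}
\STATE Set $v^{(j)}=v_{t_j}$, where $t_j=q^{B-j}\lfloor t/q^{B-j}\rfloor$, for
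$0\le j\le B$.
\STATE Let $\hat g$ be the coordinatewise median of $v_t-S_{B+1}[\psi]$ over the
$J$ trees.
\STATE If $\|\hat g\|_\infty\le2\tau$ or $t=N$, set $\hat v=v_t$ and leave the loop.
\STATE Choose a coordinate $a$ with $|\hat g_a|=\|\hat g\|_\infty$.
\STATE Set $v_{t+1}=v_t-\eta\sign(\hat g_a)\,\mathbf e_a$.
\ENDFOR
\STATE With a fresh tree and $\bv=(\hat v,\dots,\hat v)$, find the coefficients
of $\tilde h=S_{B+1}[z\mapsto k_z]=\sum_{i=1}^Tc_ik_{z_i}$. If $c=0$, return
$h=f=0$.
\STATE For $s=1,\dots,T$, independently draw $I_s$ with
$\Pr(I_s=i)=|c_i|/\|c\|_1$ and a fresh feature $\bar\omega_s$. Put
$b_s=\|c\|_1\sign(c_{I_s})/T$ and $\bar x_s=x_{z_{I_s}}$.
\STATE Return $h=\sum_sb_sk(\bar x_s,\cdot)$ and
$f=\sum_sb_s\phi_{\bar\omega_s}(\bar x_s)\,\phi_{\bar\omega_s}(\cdot)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

We measure the same two errors as \cite{geng}: the stationarity of $h\in\cH$,
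and the distance from $h$ to the predictor $f$, which may lie outside $\cH$. All
maps are measurable and $\cH$ is separable.

\begin{assumption}[Losses]\label{as:loss}
The functions $l(\cdot,y)$ and $u$ are differentiable. Their derivatives are
bounded by $M_0$ in absolute value and are $L_0$-Lipschitz.
\end{assumption}
\begin{assumption}[Features]\label{as:feat}
$\phi_\omega(x)^2\le\rho$ for all $\omega$ and $x$.
\end{assumption}

These are the hypotheses on which the proofs of \cite{geng} rely. That paper
states its Lipschitz condition for $l$ and $u$, but its Lemma~2 applies the
condition to $l'$ and $u'$. Put
\[
M=(C+C^*)M_0\sqrt\rho,\qquad L=\max\{1,(C+C^*)L_0\rho\}.
\]
To obtain \eqref{eq:units}, replace $\phi_\omega$ by $\phi_\omega/\sqrt\rho$,
$h$ by $h/(M\sqrt\rho)$, and $\ell_z(r)$ by
$(\ell_z(M\sqrt\rho\,r)-\ell_z(0))/M^2$. The objective becomes $(R-R(0))/M^2$.
Gradient norms are divided by $M$, and predictions by $M\sqrt\rho$. The
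algorithm runs in these units and scales its output back. Proofs are in the
Appendix.

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{as:loss} and \ref{as:feat}, for every $T\ge1$ and every
input $x$, the output of Algorithm~\ref{alg:train} satisfies
\[
\E\|\nabla R(h)\|_\cH^2\le\frac{408\,L^2M^2}{T},\qquad
\E|f(x)-h(x)|^2\le\frac{24\,\rho M^2}{T}.
\]
\end{theorem}

\begin{theorem}\label{thm:cost}
On every run, Algorithm~\ref{alg:train} uses $T$ instances, $\tO(T)$ feature
evaluations, $\tO(T)$ memory besides the sample and the returned features, and
$\tO(T^{3/2})$ arithmetic operations. More precisely, a run with $t^*$ descent
steps uses $\tO(T+t^*\sqrt T)$ operations, and $t^*=\tO(T)$. If $l(\cdot,y)$ and
$u$ are convex, the expected number of operations is $\tO(T)$.
\end{theorem}

\begin{remark}
For Fourier features on $\R^d$, the total time is $\tO(dT+T^{3/2})$, compared
with $O(dT^2)$ for \eqref{eq:old}. The hidden factors are large: the proof gives
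$O(L^6\log^{18}(2LT)\,T)$ feature evaluations. The result concerns asymptotic
complexity, and we report no experiments. Unlike TSGS$^3$VM, the algorithm keeps
its sample during training.
\end{remark}

\begin{remark}
The hinge and symmetric hinge losses do not satisfy Assumption~\ref{as:loss}.
Averaging a $1$-Lipschitz loss over $[r-\delta,r+\delta]$ changes it by at most
$\delta$ and gives $M_0=1$, $L_0=1/\delta$. Our theorems apply to this smoothed
objective. The S$^3$VM loss $u(r)=e^{-5r^2}$ needs no smoothing.
\end{remark}

\begin{theorem}\label{thm:lower}
Let $n\ge1$, and consider problems satisfying Assumptions \ref{as:loss} and
\ref{as:feat} with $M=L=\rho=1$. Take any randomized algorithm that returns the
coefficients of a kernel expansion $h$, and suppose that one of the following
holds.
\begin{enumerate}
\item[(a)] It accesses $P$ only through at most $n$ independent draws. It may
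know the kernel.
\item[(b)] It accesses the kernel only through at most $n$ feature evaluations.
It may know $P$.
\end{enumerate}
Then $\E\|\nabla R(h)\|_\cH^2\ge2^{-15}/n$ on some such problem.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lower} is a standard two-point argument. Together with Theorems
\ref{thm:rate} and \ref{thm:cost}, it shows that for fixed $M,L,\rho$ the
worst-case cost of accuracy $\epsilon$ is $\Theta(1/\epsilon)$ samples and
$\widetilde\Theta(1/\epsilon)$ feature evaluations, and that one algorithm
attains both.
\end{remark}

\section{Conclusion}
A kernel S$^3$VM with smooth losses can be trained to the optimal stationarity
rate $1/T$ with a nearly linear number of random feature evaluations, which is
optimal up to logarithmic factors. We have not shown that the arithmetic cost
$\tO(T^{3/2})$ is optimal for non-convex losses. That question and the best
dependence on $L$ remain open.

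\appendix

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We work in the units \eqref{eq:units}, so that $\|k_z\|_\cH\le1$ and $\nabla R$
is $2L$-Lipschitz. For a random vector $X$, write
$\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The parameters satisfy
\begin{equation}\label{eq:facts}
B+1\le Q,\qquad Q^B\le576\,Q^3mT,\qquad 3\tau\sqrt m\le T^{-1/2},\qquad
2T^2e^{-3Q}\le\frac1{TQ^2}.
\end{equation}
Indeed, $LT\le2^Q$, $\sqrt m\le20LQ^2$ and $q\ge16$ give
$24Q\sqrt{mT}\le480\,Q^32^Q\le q^{9+Q/4}$. Hence $B\le10+Q/4\le Q-1$. The next
two bounds follow from the definition of $B$. The last follows from
$2T^3Q^2\le2^{4Q}\le e^{3Q}$.

Let $\cE_1$ be the event that $|k_1(z,z')|\le\sigma/2$ for all pairs in the
sample. Given the sample, each $\ip{\psi(z)}{\psi(z')}$ is an average of $m$
independent variables in $[-1,1]$ with mean $k(x_z,x_{z'})$. By Hoeffding's
inequality and \eqref{eq:facts},
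\begin{equation}\label{eq:E1}
\Pr(\cE_1^c)\le2T^2e^{-m\sigma^2/8}\le\frac1{TQ^2}.
\end{equation}
In Lemmas \ref{lem:reduce}--\ref{lem:descent} we fix the sample and $\psi$ so
that $\cE_1$ holds. Then $\|K_1\alpha\|_\infty\le\sigma\|\alpha\|_\infty$ and
$\E\,\hat k_1(z,z')^2\le\sigma^2/4+1/m\le\sigma^2$. Let
$R_T(h)=\frac12\|h\|_\cH^2+\E_T\,\ell_z(h(x_z))$ be the sampled objective.

\begin{lemma}[Exact reduction]\label{lem:reduce}
Equation \eqref{eq:fixed} has a unique solution, and $\|\alpha_v\|_\infty\le1$.
The function
\[
G(v)=\tfrac12\|v\|^2+\E_T\big[\ell_z(p_v(z))+\tfrac12\alpha_v(z)\,K_1\alpha_v(z)\big]
\]
has gradient $g$, which is $3L$-Lipschitz, and $G(0)-\inf G\le1$. Moreover,
\[
\|h_v\|_\cH\le1,\qquad \|\nabla R_T(h_v)\|_\cH\le L\|g(v)\| .
\]
\end{lemma}

\begin{proof}
Since $L\sigma\le1/2$, the map
$\alpha\mapsto-\ell'(\ip v\psi+K_1\alpha)$ is a $\frac12$-contraction of $\R^T$
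in the maximum norm, with values in $[-1,1]^T$. This gives existence,
uniqueness and $\|\alpha_v\|_\infty\le1$. For $\zeta\in\R^m$, put
$\beta=\alpha_{v+\zeta}-\alpha_v$. Then
$\|\beta\|_\infty\le L\|\zeta\|+\frac12\|\beta\|_\infty$, so
$\|\beta\|_\infty\le2L\|\zeta\|$. Hence $g$ has Lipschitz constant at most
$1+2L\le3L$.

Expand $\ell_z$ at $p_v(z)$, where its derivative is $-\alpha_v(z)$. Since $k_1$
is symmetric,
\begin{align*}
G(v+\zeta)-G(v)
&=\ip v\zeta+\E_T\big[-\alpha_v\big(\ip\zeta\psi+K_1\beta\big)
+\alpha_vK_1\beta\big]+O(\|\zeta\|^2)\\
&=\ip{g(v)}\zeta+O(\|\zeta\|^2).
\end{align*}
Thus $\nabla G=g$. From $|\ell_z(r)|\le|r|$ we get $G(0)\le\frac32\sigma$ and
$G(v)\ge\frac12\|v\|^2-\|v\|-\frac32\sigma$. Therefore
$G(0)-\inf G\le\frac12+3\sigma\le1$.

The bound on $h_v$ follows from $\|\alpha_v\|_\infty\le1$. At a sample point,
\[
h_v(x_z)=\ip{\E_T[\alpha_v\psi]}{\psi(z)}+K_1\alpha_v(z)
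=p_v(z)-\ip{g(v)}{\psi(z)} .
\]
Consequently
$\nabla R_T(h_v)=\E_T\big[\big(\ell_z'(h_v(x_z))-\ell_z'(p_v(z))\big)k_z\big]$
has norm at most $L\|g(v)\|$.
\end{proof}

\begin{lemma}[Error of one tree]\label{lem:tree}
Fix an admissible tuple $\bv$, and put $\alpha=\alpha_{v^{(B)}}$. Let $W$ take
values in a Hilbert space, with mean $\bar W(z)$ and $\|W(z)\|_{L^2}\le w$ for
each $z$. Then, for each sample point $z$,
\begin{align}
\|A_j(z)-\alpha(z)\|_{L^2}&\le2q^{-j}, &&0\le j\le B,\label{eq:errA}\\
\|D_j(z)\|_{L^2}&\le3q^{1-j}, &&0\le j\le B,\label{eq:errD}\\
\big\|S_j[W]-\E_T[\alpha\bar W]\big\|_{L^2}&\le4wq^{3-j},
&&1\le j\le B+1.\label{eq:errS}
\end{align}
In particular, the last error is at most $\tau/2$ when $j=B+1$ and $w=1$.
\end{lemma}

\begin{proof}
Bounds \eqref{eq:errA} and \eqref{eq:errD} hold for $j=0$, because
$|A_0|,|\alpha|\le1$. Suppose they hold at all levels below $j$.

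Given $z_{is}$, the factors $W(z_{is})$ and $D_i(z_{is})$ are independent. The
means in \eqref{eq:S} therefore telescope:
$\E S_j[W]=\E_T[\bar W(z)\,\E A_{j-1}(z)]$. The bias is at most $2wq^{1-j}$.
The terms of \eqref{eq:S} are independent, so the variance is at most
\[
\sum_{i=0}^{j-1}Q^{i+1-j}\cdot9w^2q^{2-2i}=9jw^2q^{4-2j}\le9w^2q^{6-2j},
\]
where we used $j\le B+1\le q^2$. Adding the bias and the standard deviation
proves \eqref{eq:errS}.

If $j\le B$, apply \eqref{eq:errS} with $W=\hat k_1(z,\cdot)$ and $w=\sigma$.
Comparing \eqref{eq:A} with \eqref{eq:fixed} gives
\[
\|A_j(z)-\alpha(z)\|_{L^2}\le L\|v^{(j)}-v^{(B)}\|+4L\sigma q^{3-j}\le2q^{-j}.
\]
Finally, $\|D_j(z)\|_{L^2}\le2q^{-j}+2q^{1-j}\le3q^{1-j}$.
\end{proof}

\begin{lemma}[Descent with stored trees]\label{lem:descent}
There is an event $\cE_2$, determined by the $J$ trees and of probability at
least $1-1/(TQ^2)$, on which $\|g(\hat v)\|\le T^{-1/2}$.
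\end{lemma}

\begin{proof}
Let $\Lambda=\eta\{-N,\dots,N\}^m$, and fix an admissible
$\bv\in\Lambda^{B+1}$. By Lemma~\ref{lem:tree} and Markov's inequality, one tree
misses $g(v^{(B)})$ by more than $\tau$ in Euclidean norm with probability at
most $1/4$. By Hoeffding's inequality, at least half of the trees do so with
probability at most $e^{-J/8}$. Otherwise their coordinatewise median $\hat g$
satisfies
\begin{equation}\label{eq:median}
\|\hat g-g(v^{(B)})\|_\infty\le\tau .
\end{equation}
Let $\cE_2$ be the event that \eqref{eq:median} holds for \emph{all} admissible
tuples in $\Lambda^{B+1}$. Its complement has probability at most
$(2N+1)^{m(B+1)}e^{-J/8}\le e^{-3Q}\le1/(TQ^2)$.

All iterates lie in $\Lambda$. The tuple used at step $t$ has $v^{(B)}=v_t$. It
is admissible because $\|v_{t_j}-v_t\|\le\eta q^{B-j}=q^{-j}/L$. Thus on $\cE_2$
the bound \eqref{eq:median} holds at every step, even though the iterates depend
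on the trees.

If a step is taken in coordinate $a$, then $|\hat g_a|>2\tau$. Hence $g_a(v_t)$
has the same sign as $\hat g_a$, and $|g_a(v_t)|>\tau$. Since
$\frac32L\eta\le\tau/2$, smoothness gives
\begin{equation}\label{eq:decrease}
G(v_{t+1})\le G(v_t)-\eta|g_a(v_t)|+\tfrac32L\eta^2
\le G(v_t)-\tfrac12\eta|g_a(v_t)| .
\end{equation}
By Lemma~\ref{lem:reduce}, there are at most $2/(\eta\tau)=LQ^{B-1}/4<N$ steps.
The loop therefore ends with $\|\hat g\|_\infty\le2\tau$, and
$\|g(\hat v)\|\le3\tau\sqrt m\le T^{-1/2}$.
\end{proof}

\begin{lemma}[Uniform convergence, cf.\ \cite{foster}]\label{lem:uniform}
The random variable
$Z=\sup_{\|h\|_\cH\le1}\|\nabla R(h)-\nabla R_T(h)\|_\cH$ satisfies
$\|Z\|_{L^2}\le9L/\sqrt T$.
\end{lemma}

\begin{proof}
We use the following case of Maurer's inequality \cite{maurer}. Let $\mathcal S$
be countable, and let $F_i:\mathcal S\to\R$ and $V_i:\mathcal S\to\R^2$ satisfy
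$|F_i(s)-F_i(s')|\le\lambda\|V_i(s)-V_i(s')\|$. For independent uniform signs
$\xi_i,\xi_{i1},\xi_{i2}$,
\[
\E\sup_s\sum_i\xi_iF_i(s)\le\sqrt2\,\lambda\,
\E\sup_s\sum_i\big(\xi_{i1}V_i(s)_1+\xi_{i2}V_i(s)_2\big).
\]
Let $s=(h,\bar h)$ range over a countable dense set of pairs in the unit ball of
$\cH$. Take $F_i(s)=\ell_{z_i}'(h(x_{z_i}))\,\bar h(x_{z_i})$ and
$V_i(s)=(h(x_{z_i}),\bar h(x_{z_i}))$. The hypothesis holds with
$\lambda=\sqrt2L$, and $Z$ is the supremum over $s$ of the centered average of
the $F_i(s)$. Since $\E\|\sum_i\xi_ik_{z_i}\|_\cH\le\sqrt T$, symmetrization
gives
\[
\E Z\le\frac2T\cdot2L\cdot2\sqrt T=\frac{8L}{\sqrt T}.
\]
Replacing one instance changes $Z$ by at most $2/T$. The Efron--Stein inequality
gives $\operatorname{Var}Z\le2/T$, so $\E Z^2\le66L^2/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\cE=\cE_1\cap\cE_2$. By \eqref{eq:E1} and Lemma~\ref{lem:descent},
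$\Pr(\cE^c)\le2/(TQ^2)$. By \eqref{eq:S}, $\|c\|_1$ is at most the sum over
$0\le i\le B$ of the average of the numbers $|D_i(z_{is})|$. Since $|D_0|\le1$
and $|D_i|\le2$, every run has $\|c\|_1\le2B+1\le2Q-1$.

Condition on everything before line 10, and suppose $\cE$ holds. The last tree
is independent of $\hat v$, and a constant tuple is admissible.
Lemma~\ref{lem:tree} gives
\[
\|\tilde h-h_{\hat v}\|_{L^2}\le\frac\tau2\le T^{-1/2},\qquad
\big(\E\|c\|_1^2\big)^{1/2}\le1+2+\sum_{i\ge2}3q^{1-i}\le4 .
\]
Given $c$, the function $h$ is an average of $T$ independent vectors with mean
$\tilde h$ and norm at most $\|c\|_1$. Hence
$\|h-\tilde h\|_{L^2}\le4/\sqrt T$ and $\|h-h_{\hat v}\|_{L^2}\le5/\sqrt T$.

On $\cE$, Lemmas \ref{lem:reduce} and \ref{lem:descent} give
\[
\|\nabla R(h)\|_\cH\le2L\|h-h_{\hat v}\|_\cH+Z+L/\sqrt T .
\]
Now remove the conditioning and use Lemma~\ref{lem:uniform}:
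\[
\E\big[\|\nabla R(h)\|_\cH^2\,\mathbf 1_\cE\big]\le(10+9+1)^2L^2/T=400L^2/T .
\]
On $\cE^c$ we have $\|\nabla R(h)\|_\cH\le\|c\|_1+1\le2Q$, which contributes at
most $8/T$. This proves the first bound.

Given $c$ and the indices $I_s$, the difference
\[
f(x)-h(x)=\sum_{s=1}^Tb_s\big(\phi_{\bar\omega_s}(\bar x_s)
\phi_{\bar\omega_s}(x)-k(\bar x_s,x)\big)
\]
is a sum of independent centered terms, each of variance at most $b_s^2$.
Therefore $\E|f(x)-h(x)|^2\le\E\|c\|_1^2/T\le(16+8/T)/T\le24/T$. Undoing the
rescaling completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:cost}}

\begin{lemma}\label{lem:count}
For $0\le i\le B+1$, a tree has at most $e^2Q^{B+1-i}$ nodes of level at least
$i$.
\end{lemma}

\begin{proof}
Let $n_j$ be the size of a subtree whose root has level $j$, and put
$n_{-1}=0$. Then
\[
n_j=1+\sum_{r=0}^{j-1}Q^{j-1-r}(n_r+n_{r-1}).
\]
For $j\ge1$, this gives
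$n_j-1=Q(n_{j-1}-1)+n_{j-1}+n_{j-2}$, so $n_j\le(Q+2)n_{j-1}$. Hence
$n_j\le(Q+2)^j\le e^2Q^j$ for $j\le Q$. The number of nodes of level at least
$i$ obeys the same recursion with all levels shifted by $i$. In the whole tree
it therefore equals $n_{B+1-i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
\emph{Evaluations and memory.}
By \eqref{eq:par1}, \eqref{eq:par2} and \eqref{eq:facts},
\[
m=O(L^2Q^4),\qquad Q^{B+1}=O(Q^4mT),\qquad \ln N=O(Q),\qquad J=O(mQ^2).
\]
Line 1 takes $mT$ feature evaluations and line 12 takes $T$. Each edge of the
$J+1$ trees takes at most $2m$. The descent takes none. The total is
$O(mJQ^{B+1})=O(L^6Q^{18}T)$. Storing the trees and the vectors $\psi(z_i)$, and
evaluating every tree once, takes $\tO(T)$ memory and operations. Lines 10--12
also take $\tO(T)$ operations.

\emph{Updates.}
At each node, store its current value and its sum $S_j$, which is a fixed linear
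combination of the values of its children. At step $t\ge1$, let $i\ge0$ be the
least index such that $q^{B-i}$ divides $t$. Only $v^{(i)},\dots,v^{(B)}$ can
change, so nodes of level below $i$ keep their values.

Visit the remaining nodes in increasing order of level. At each node other than
the root, recompute \eqref{eq:A} from the stored sum. Then add the change,
multiplied by the edge weight, to the sum stored at its unique parent. This
evaluates the tree exactly, at cost $O(m)$ per visited node. The medians cost
$O(mJ)$ per step.

Index $i$ occurs at most $t^*q^{i-B}$ times in $t^*$ steps. By
Lemma~\ref{lem:count}, all the updates together cost
\[
O\Big(mJ\sum_{i=0}^Bt^*q^{i-B}Q^{B+1-i}\Big)=O(mJQ\,q^B\,t^*)=\tO(t^*\sqrt T).
\]
Every run has $t^*\le N=\tO(T)$.

\emph{Convex losses.}
Suppose $\cE$ holds. For $v,v'\in\R^m$, put $\beta=\alpha_v-\alpha_{v'}$ and
$\pi=p_v-p_{v'}$. Each $\ell_z'$ is nondecreasing and $L$-Lipschitz, so
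$-\beta\pi\ge\beta^2/L$ pointwise. Since $\ip{v-v'}\psi=\pi-K_1\beta$,
\begin{align*}
\ip{g(v)-g(v')}{v-v'}&=\|v-v'\|^2+\E_T[-\beta\pi+\beta K_1\beta]\\
&\ge\|v-v'\|^2+(1/L-\sigma)\,\E_T\beta^2\ge\|v-v'\|^2 .
\end{align*}
Thus $G$ is $1$-strongly convex. With $\Delta_t=G(v_t)-\min G$, we have
$\|g(v_t)\|^2\ge2\Delta_t$. Whenever a step is taken, \eqref{eq:median} and
$|\hat g_a|>2\tau$ imply $|g_a(v_t)|\ge\|g(v_t)\|_\infty/3$. By
\eqref{eq:decrease},
\[
\Delta_t-\Delta_{t+1}\ge\frac\eta6\sqrt{2\Delta_t/m},\qquad\text{so}\qquad
\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\ge\frac\eta{9\sqrt m}.
\]
As $\Delta_0\le1$, we obtain $t^*\le9\sqrt m/\eta=\tO(\sqrt T)$ on $\cE$. The
event $\cE^c$ adds at most $\Pr(\cE^c)\,\tO(T^{3/2})=\tO(\sqrt T)$ to the
expected cost.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Take $C=C^*=1/2$ and one labeled example. Let both $l(\cdot,y)$ and $u$ be the
Huber loss $H$ with $H'(r)=\max\{-1,\min\{1,r-1\}\}$. The unknown parameter is
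$p\in\{\frac12,\frac12+\frac1{4\sqrt n}\}$.

For (a), take inputs in $\{0,1\}$, $\phi_\omega(x)=x$, $P(x=1)=p$, and labeled
input $1$. Every $h\in\cH$ has the form $h(x)=cx$, and
$\|\nabla R(h)\|_\cH=|c+\frac{1+p}2H'(c)|$. The expression inside the absolute
value has slope at least $1$ in $c$ and vanishes at $c_p=(1+p)/(3+p)$.

For (b), take a single input $x_0$, and let $\phi_\omega(x_0)$ be Bernoulli with
mean $p$. Then $k(x_0,x_0)=p$. For $h=c\,k(x_0,\cdot)$ we have
$\|\nabla R(h)\|_\cH^2=p\,(c+H'(cp))^2$. The expression in parentheses has slope
at least $1$ in $c$ and vanishes at $c_p=1/(1+p)$.

In both cases the output determines $c$, and
$\|\nabla R(h)\|_\cH^2\ge\frac12(c-c_p)^2$. Since $|dc_p/dp|\ge1/8$, the two
values of $c_p$ differ by at least $1/(32\sqrt n)$.

The algorithm learns about $p$ only from at most $n$ independent Bernoulli
variables. The Kullback--Leibler divergence between their two joint laws is at
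most $4n(4\sqrt n)^{-2}=1/4$. By Pinsker's inequality, the total variation
distance is less than $1/2$. The test that selects the value of $c_p$ nearer to
$c$ therefore errs with probability at least $1/4$ for one of the two values of
$p$. When it errs, $|c-c_p|\ge1/(64\sqrt n)$. For that value of $p$,
\[
\E\|\nabla R(h)\|_\cH^2\ge\frac12\cdot\frac14\cdot\frac1{64^2\,n}
=\frac{2^{-15}}n. \tag*{$\square$}
\]

\end{document}
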